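\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{The Additive Cost of a Loading--Unloading Server on Identical Parallel Machines with Sufficiently Long Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how much the optimal makespan on \(m\ge2\) identical parallel machines
increases when all loading and unloading operations must be performed by one
server. These operations have a common integer duration \(s\), and each job is
unloaded as soon as its processing ends. If all processing times are at least
\(2(m-1)s\), we prove that the increase is \(O(m^{10}s)\), independently of the
number and the lengths of the jobs. The threshold is exact: one time unit below
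it, the increase can be linear in the number of jobs. For two machines and
integer processing times of at least \(2s\), we convert in polynomial time any
job assignment with maximum load \(T\) into a feasible schedule of makespan at
most \(\max\{T,(E+5s-1)/2\}\), where \(E\) is the total execution length. The
term \(5s-1\) is best possible for every \(s\).
\end{abstract}
\noindent\textbf{Keywords:} Scheduling; Parallel machines; Common server;
Loading--unloading operations; Absolute error bounds.

\section{Introduction}
\label{sec:introduction}

The designer of a manufacturing cell can give every machine its own handling
device or let one robot serve all of them. The second option saves equipment,
but a machine may have to wait for the robot. If the jobs are short, the robot
is the bottleneck and the loss grows with the production volume. If the jobs are
long, the robot has enough capacity, but two machines may still request it at
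the same moment. This paper asks whether the losses caused by such collisions
must accumulate.

We consider problem \(P,S1\mid s_j=t_j=s\mid C_{\max}\) with \(m\ge2\) machines.
Job \(J_j\) occupies one machine for \(e_j=p_j+2s\) consecutive time units and
needs the server during the first \(s\) and the last \(s\) of them. Let \(C^*\)
be the optimal makespan. Let \(C^0\) be the optimal makespan when each machine
has its own server, that is, the optimum of problem \(P\mid\mid C_{\max}\) with
job lengths \(e_j\). We call \(C^*-C^0\) the \emph{cost of the server}.

This cost cannot be bounded by merely resequencing an optimal classical
assignment. If one machine receives only jobs of length \(a\), and another only
jobs of a coprime length \(b\), their requests collide again and again unless
idle time is repeatedly inserted. Jobs must therefore change machines. However,
moving even one job may disturb the loads by far more than \(s\).

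Two lines of earlier work are relevant. The first concerns servers that only
load. \citet{kravchenko1997} and \citet{hall2000} established the basic
complexity results, and the former gave a pseudo-polynomial algorithm for two
machines and unit setup times. For unit setups and total completion time,
\citet{kravchenko2001} obtained an absolute error proportional to the number of
short jobs.

The second line concerns servers that load and unload. For \(m=2\) and \(s=1\),
\citet{jiang2015} proved the tight ratios \(12/7\) for list scheduling and
\(4/3\) for the longest-processing-time rule (LPT). Our starting point is the
two-machine study of \citet{hasani2026a}. They proved strong NP-hardness when
\(s\) is part of the input, and showed that LPT has the exact ratio
\((11s-3)/(8s-2)\) when all \(p_j\ge s\). We use their clean states and their
machine-load bound. \citet{hasani2026b} analysed both rules for \(m\ge3\) and
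\(s=1\), with an estimate of the server delay that is linear in the number of
jobs. Their hardness proof contains the closest precursor of our results: if
\(s=1\) and all \(e_j\) are multiples of \(2m\), staggering the machines gives
\(C^*\le C^0+2m-2\). We know of no earlier bound that is independent of the
number and the lengths of the jobs and needs no such arithmetic assumption.

Absolute bounds independent of the number of jobs are familiar in shop
scheduling \citep{sevastjanov1994}, where they are proportional to the longest
operation. Rows of bricks whose joints avoid one another are studied under the
name of barrycades \citep{debski2026}. There, each row is a permutation of
\(1,\ldots,n\).

The paper makes three contributions. First, for \(m=2\) and \(p_j\ge2s\), we
prove
\[
\max\left\{C^0,\frac{E+2s}{2}\right\}\le C^*\le
\max\left\{C^0,\frac{E+5s-1}{2}\right\},
\qquad E=\sum_je_j .
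\]
The lower bound is known. The upper bound is new and is attained for every
\(s\). The largest possible cost of the server on this class lies between
\((5s-4)/2\) and \((5s-1)/2\).

Second, the two-machine proof is a polynomial conversion of classical schedules.
On the same class, it yields a makespan of at most
\(\max\{(1+\varepsilon)C^*,\,C^*+(3s-1)/2\}\) in time polynomial in the input
length and \(1/\varepsilon\).

Third, for every \(m\ge2\) and \(p_j\ge2(m-1)s\), we prove that the cost of the
server is at most \(2^{13}m^{10}s\). No bound depending only on \(m\) and \(s\)
holds under any smaller integer threshold.

Section~\ref{sec:prelim} fixes the notation and shows that the threshold is
necessary. Section~\ref{sec:two} treats two machines, with one ordering argument
placed in the appendix. Section~\ref{sec:many} treats an arbitrary number of
machines, and Section~\ref{sec:conclusion} lists open questions.

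\section{Problem definition and preliminaries}
\label{sec:prelim}

There are \(n\) jobs, and \(s,p_1,\ldots,p_n\) are positive integers. A job
\(J\) of execution length \(e(J)\) that starts at \(\sigma(J)\) completes at
\(C(J)=\sigma(J)+e(J)\). It occupies its machine in \([\sigma(J),C(J))\), and
the server in \([\sigma(J),\sigma(J)+s)\) and \([C(J)-s,C(J))\). A schedule is
feasible if no resource is used by two jobs at once. We write \(e(X)\) for the
total execution length of a set or sequence \(X\) of jobs. The \emph{load} of a
machine is the total execution length of its jobs.

\begin{lemma}[Known lower bounds]
\label{lem:lb}
We have \(C^*\ge C^0\ge E/m\) and \(C^*\ge2sn\). For \(m=2\), we also have
\(C^*\ge(E+2s)/2\).
\end{lemma}

\begin{proof}
The first bounds express the capacities of the machines and of the server. The
last one is from \citet[Lemma~1]{hasani2026a}: one machine is idle during the
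first loading, and one during the last unloading.
\end{proof}

\begin{proposition}[Necessity of the threshold]
\label{prop:threshold}
Let \(m\ge2\), and let \(n\) be a multiple of \(m\). If \(p_j=2(m-1)s-1\) for
all \(j\), then \(C^*-C^0\ge n/m\).
\end{proposition}

\begin{proof}
Here \(C^0=(2ms-1)n/m=2sn-n/m\), whereas \(C^*\ge2sn\).
\end{proof}

\section{The cost of the server on two machines}
\label{sec:two}

In this section, \(m=2\) and \(p_j\ge2s\), so that \(e_j\ge4s\). We group the
jobs into modules whose internal server operations cannot collide, and then
order the modules.

\subsection{Clean states and tails}

Following \citet{hasani2026a}, a partial schedule is in a \emph{clean state}
with gap \(\Delta\) if the machines become free at times \(c\) and \(c+\Delta\),
and after time \(c\) the server is busy only in \([c+\Delta-s,c+\Delta)\). From
a clean state with \(\Delta\ge2s\), we use two operations.

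\begin{enumerate}
\item A job of length \(e\) with \(|\Delta-e|\ge s\) is started at time \(c\).
      Neither of its server operations meets the pending unloading, and the new
      state is clean with gap \(|\Delta-e|\).
\item The earlier machine waits, which reduces the gap by the waiting time.
\end{enumerate}

A \emph{tail} for a job set \(X\) is a schedule of \(X\) built by these
operations from the clean state with \(c=0\) and \(\Delta=2s\). Its \emph{cost}
is the total waiting time plus the final gap. Thus, the empty tail has cost
\(2s\), and a tail of cost \(k\) ends at time \((2s+e(X)+k)/2\).

\begin{lemma}[Joining two tails]
\label{lem:join}
If the jobs are partitioned into two sets having tails of costs \(k_1\) and
\(k_2\), there is a feasible schedule of makespan at most \((E+k_1+k_2)/2\).
\end{lemma}

\begin{proof}
A tail uses machine 1 from time \(0\), machine 2 from time \(2s\), and the
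server only within \([0,s)\cup[2s,\infty)\). Reflect the first tail by
\(x\mapsto2s-x\) and interchange its machines. Loadings become unloadings and
vice versa. The reflected tail uses machine 1 until time \(0\), machine 2 until
time \(2s\), and the server only within \((-\infty,0)\cup[s,2s)\). It is
therefore compatible with the second tail. If the tails end at \(F_1\) and
\(F_2\), the combined schedule lies in an interval of length
\(F_1+F_2-2s=(E+k_1+k_2)/2\).
\end{proof}

\subsection{Decomposition into modules}

The \emph{imbalance} of a pair \((A,B)\) of job sequences is \(e(A)-e(B)\). A
\emph{prefix} of the pair consists of a prefix of \(A\) and a prefix of \(B\).
It is \emph{proper} if it contains some but not all of the jobs. A nonempty pair
with imbalance \(\delta\in[0,8s]\) is a \emph{module} if the imbalance
\(\theta\) of every proper prefix satisfies
\begin{equation}
\theta>8s\qquad\text{or}\qquad\theta<\delta-8s .
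\label{eq:module}
\end{equation}

\begin{lemma}[Module decomposition]
\label{lem:decomposition}
Given an assignment with load difference \(D\ge0\), one can find in polynomial
time a partition of the jobs of one of the following forms.
\begin{enumerate}
\item[(a)] It consists of modules whose imbalances satisfy
      \(\sum_i\pm\delta_i=D\) for suitable signs.
\item[(b)] It consists of modules and a remainder \((A,B)\) of imbalance
      \(D-\sum_i\delta_i>8s\). No nonempty prefix of the remainder has its
      imbalance in \([0,8s]\), and all jobs of \(A\) come from the more heavily
      loaded machine.
\end{enumerate}
\end{lemma}

\begin{proof}
Every nonempty pair with imbalance in \([0,8s]\) contains a module. Indeed,
while a proper prefix or its complement has its imbalance in \([0,8s]\), pass to
that smaller pair. When this stops, every proper prefix satisfies
\(\theta\notin[0,8s]\cup[\delta-8s,\delta]\), which is \eqref{eq:module}.

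Start with the two machine sequences in arbitrary order, taking the heavier one
as \(A\). While the current pair has a nonempty prefix, possibly the whole pair,
with imbalance in \([0,8s]\), find a module in this prefix and delete its jobs.
Interchange the two sequences whenever the imbalance becomes negative. If the
imbalance is ever at most \(8s\), it stays in \([0,8s]\) from then on, so all
jobs are deleted and (a) holds. Otherwise, no interchange occurs and (b) holds.
\end{proof}

To \emph{run} a pair \((A,B)\), we allot the two sequences to the two machines
and repeatedly start the next job of the machine that is free first. We say that
a clean state with gap \(2s+d\) has \emph{level} \(d\), and we use this term only
for \(0\le d\le4s\). A module with \(\delta<4s\) is a \emph{shift} of height
\(\delta\). A module with \(\delta\ge4s\) is a \emph{mirror} of height
\(\delta-4s\). For integers \(0\le\gamma\le4s\), put
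\[
\varphi(\gamma)=
\begin{cases}
\gamma,&s<\gamma<3s,\\
|2s-\gamma|,&\text{otherwise}.
\end{cases}
\]

\begin{lemma}[Module transitions]
\label{lem:moves}
Consider a module of height \(h\) and a clean state of level \(d\).
\begin{enumerate}
\item Without waiting, a mirror leads to level \(h-d\), and a shift leads to
      either of the levels \(d+h\) and \(d-h\), provided that the resulting value
      lies in \([0,4s]\).
\item A shift with \(h\ge d\), or a mirror with \(h\le d\), can finish the tail
      at an additional cost of \(\varphi(|h-d|)\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let the signed gap be the free time of the machine of \(A\) minus that of the
machine of \(B\). Its initial value is \(x=\pm(2s+d)\), with a sign of our
choice. We claim that the run is feasible if
\begin{equation}
x+\delta\le6s,\qquad |x+\delta|\ge s,\qquad
\text{and } x<0 \text{ for a mirror}.
\label{eq:run}
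\end{equation}
The run can begin, because \(A\) is nonempty, and for a shift so is \(B\), as
\(\delta<4s\le e(A)\). After a proper prefix, the signed gap is \(x+\theta\). If
\(\theta>8s\), it exceeds \(2s\), and \(B\) is not exhausted because
\(\theta>\delta\). If \(\theta<\delta-8s\), it is below \(-2s\), and \(A\) is not
exhausted because \(\theta<\delta\). Hence the earlier machine always has a next
job, all intermediate gaps exceed \(2s\), and the final gap is \(|x+\delta|\).
This proves the claim, and part 1 follows by substitution.

For part 2, let \(\gamma=|h-d|\) and \(x=-(2s+d)\). Then
\(|x+\delta|=|2s-\gamma|\), which settles the assertion unless \(s<\gamma<3s\).
In that case, we wait for \(\gamma-s\) time units and reach the final gap \(s\),
at a total cost of \(\gamma\). For a mirror, we wait before the run. For a
shift, we start the first job of \(A\), whose length exceeds \(8s\) by
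\eqref{eq:module}, and then let the machine of \(B\) wait. The schedule now
continues exactly as the run with initial value \(x-(\gamma-s)=-(\delta+s)\).
This value lies in \([-6s,-2s]\) and satisfies \eqref{eq:run}.
\end{proof}

\begin{lemma}[Ordering of modules]
\label{lem:ordering}
Modules with \(\sum_i\pm\delta_i=D\ge0\) can be arranged in polynomial time into
two tails of total cost at most \(\max\{D,5s-1\}\).
\end{lemma}

The proof uses only Lemma~\ref{lem:moves} and is given in
Appendix~\ref{app:ordering}.

\subsection{The upper bound}

\begin{theorem}[Two machines]
\label{thm:two}
Let \(m=2\) and \(p_j\ge2s\) for all \(j\). From any assignment with maximum load
\(T\), one can compute in polynomial time a feasible schedule of makespan at most
\(\max\{T,(E+5s-1)/2\}\). In particular,
\[
\boxed{C^*\le\max\left\{C^0,\frac{E+5s-1}{2}\right\}\le C^0+\frac{5s-1}{2}.}
\]
\end{theorem}

\begin{proof}
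While the heavier machine has a job shorter than the load difference, move the
longest such job to the other machine. Each move reduces the difference. If a
move changes which machine is heavier, the new difference is smaller than the
moved job. Thus, the moved lengths never increase and drop strictly after such a
change, so no job is moved twice. We obtain a load difference \(D\le2T-E\) such
that every job on the heavier machine has length at least \(D\).

Apply Lemma~\ref{lem:decomposition}. In case (a), Lemmas~\ref{lem:ordering}
and~\ref{lem:join} give the result.

In case (b), leave one tail empty. In the other, run each module from level
\(0\) to its height \(h_i\le\delta_i\) and wait until the level is \(0\) again.
Then run the remainder, of imbalance \(\delta_R\le D\), with signed gap \(-2s\).
After a proper prefix with \(\theta<0\), the signed gap is below \(-2s\), and
\(A\) is not exhausted. After a proper prefix with \(\theta>8s\), the signed gap
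exceeds \(6s\), and \(B\) is not exhausted, since otherwise a remaining job of
\(A\) would give \(\theta\le\delta_R-D\le0\). The run is therefore feasible and
has final gap \(\delta_R-2s\). The two tails cost at most
\(2s+\sum_i\delta_i+\delta_R-2s=D\), and Lemma~\ref{lem:join} gives a makespan of
at most \(T\).
\end{proof}

\begin{corollary}
\label{cor:algorithm}
Let \(m=2\) and \(p_j\ge2s\) for all \(j\). A schedule of makespan at most
\[
\max\left\{(1+\varepsilon)C^*,\;C^*+\frac{3s-1}{2}\right\}
\]
can be found in time polynomial in the input length and \(1/\varepsilon\). A
schedule of makespan at most \(C^*+(3s-1)/2\) can be found in pseudo-polynomial
time.
\end{corollary}

\begin{proof}
Problem \(P2\mid\mid C_{\max}\) has a fully polynomial approximation scheme and a
pseudo-polynomial exact algorithm \citep{sahni1976}. Apply Theorem~\ref{thm:two}
to their output and use Lemma~\ref{lem:lb}.
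\end{proof}

\subsection{A lower-bound construction}

\begin{proposition}
\label{prop:tight}
For every \(s\ge1\), there is a two-machine instance with all \(p_j\ge2s\) and
\(C^*=(E+5s-1)/2>C^0\). There is another with \(C^*-C^0\ge(5s-4)/2\).
\end{proposition}

\begin{proof}
Let \(\eta\in\{0,1\}\). Take a job \(Z\) of execution length \(7s-1\) and an odd
number, at least three, of \emph{ordinary} jobs with execution lengths in
\([4s,4s+\eta]\). We show that the aggregate idle time \(I=2C_{\max}-E\) of every
feasible schedule satisfies
\begin{equation}
I\ge5s-1-3\eta .
\label{eq:idle}
\end{equation}

Consider the connected components of the overlap relation between execution
intervals. Each contributes at least \(2s\) to \(I\), through its first loading
and last unloading. Two overlapping jobs overlap for at least \(2s\) time units,
and a job that contains another is longer by at least \(2s\). Hence only \(Z\)
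can contain a job. If it does, it overlaps no further job, since this would
require \(e(Z)\ge s+4s+2s\).

A component with at least three jobs is therefore a chain in which exactly the
consecutive jobs overlap. An interior ordinary job overlaps each neighbour for
at most \(2s+\eta\). An end job adjacent to it thus runs alone for at least
\(2s-\eta\). It follows that a component consisting of an odd number of ordinary
jobs contributes at least \(4s-2\eta\).

Let \(r\) be the number of ordinary jobs in the component of \(Z\). If \(r=0\),
then \(I\ge7s-1\). If \(r=1\), this component contributes at least
\(3s-1-\eta\), and another contributes at least \(2s\). If \(r=2\), some other
component has odd size, so \(I\ge6s-2\eta\).

If \(r\ge3\), we may assume by time reversal that at least two jobs follow
\(Z\). Then \(Z\) overlaps its successor for at most \(2s+\eta\), and the last
job runs alone for at least \(2s-\eta\). If \(Z\) is first, it runs alone for at
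least \(5s-1-\eta\). Otherwise, it overlaps its predecessor for at most
\(3s+\eta\). Counting the first job, \(Z\), and the last job gives
\(I\ge s+(2s-1-2\eta)+(2s-\eta)\). This proves \eqref{eq:idle}.

For three ordinary jobs of length \(4s\), we have \(C^0=11s-1\), while
\eqref{eq:idle} and Theorem~\ref{thm:two} give \(C^*=(E+5s-1)/2=12s-1\). For the
second instance, take \(3s-2\) ordinary jobs of length \(4s\) and \(3s-1\) of
length \(4s+1\). The latter have total length \(E/2\). Hence \(C^0=E/2\), and
\eqref{eq:idle} with \(\eta=1\) completes the proof.
\end{proof}

\section{An arbitrary number of machines}
\label{sec:many}

\begin{theorem}[Any number of machines]
\label{thm:many}
Let \(m\ge2\) and \(p_j\ge2(m-1)s\) for all \(j\). Then
\[
\boxed{C^*\le C^0+2^{13}m^{10}s.}
\]
\end{theorem}

A single gap no longer describes the state, and we use a different argument. We
build the schedule from left to right while keeping open all nearly optimal
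assignments of the remaining jobs. If the construction gets stuck too often, two
machines contain job sequences of almost equal length. Exchanging them shows
that an earlier step had an option which it would have taken.

In the proof, time is measured in units of \(2s\). A server operation then lasts
\(1/2\), and \(e_j\ge m\). Put
\[
N=4m^3,\qquad G=32m^2,\qquad K=GmN,\qquad L=2GmN^2=2^{10}m^9 .
\]
A job is \emph{large} if \(e_j\ge L\), and \emph{small} otherwise.

We fill machine \(i\) from time \(i-1\) onward with consecutive jobs and idle
\emph{pauses}. The initial points and the ends of these pieces are the
\emph{joints}. The schedule is \emph{separated} if any two joints, on the same or
on different machines, are at distance at least \(1\). A separated schedule is
feasible, because a joint at \(x\) needs the server only within
\([x-\frac12,x+\frac12)\).

\subsection{Admissible assignments}

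An assignment of the large jobs, with loads \(\ell_1,\ldots,\ell_m\), is
\emph{admissible} if every set \(S\) of machines satisfies
\[
\ell(S):=\sum_{i\in S}\ell_i\le f(|S|),\qquad f(r)=rC^0+Kr(m-r).
\]
An optimal classical assignment, restricted to the large jobs, is admissible.
Every admissible assignment has loads at most \(C^0+mK\). The next lemma rests on
the principle behind greedy edge orientation in the carpool problem
\citep{ajtai1998}: bounded transfers from a larger to a smaller load cannot
accumulate.

\begin{lemma}[Load transfer]
\label{lem:transfer}
Let an admissible assignment have \(\ell_i\le\ell_k\). Any reassignment between
these two machines that raises \(\ell_i\) by \(\eta\), where
\(0\le\eta\le\max\{K,\ell_k-\ell_i\}\), is admissible.
\end{lemma}

\begin{proof}
Only sets \(S\) with \(i\in S\) and \(k\notin S\) gain load. Let \(r=|S|\). If
\(\eta\le\ell_k-\ell_i\), then
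\(\ell(S)+\eta\le\ell((S\setminus\{i\})\cup\{k\})\le f(r)\). The case
\(\eta\le K\) follows from
\[
2\ell(S)\le\ell(S\cup\{k\})+\ell(S\setminus\{i\})\le f(r+1)+f(r-1)=2f(r)-2K.
\qedhere
\]
\end{proof}

\subsection{Scheduling the large jobs}

In each step, the machine whose current end is earliest is \emph{active}, and
this end is the \emph{position} of the step. In a separated schedule, successive
positions increase by at least \(1\). At position \(b\), a length \(e\) is
\emph{blocked} if \(b+e\) is at distance less than \(1\) from an existing joint.

An unplaced large job is \emph{available} to machine \(i\) if some admissible
assignment agrees with all jobs placed so far and gives this job to \(i\). The
set of jobs available to a machine can only shrink. We place only available
jobs, so an admissible assignment that agrees with the placed jobs always exists.

The steps are grouped into \emph{epochs} \(a=0,1,\ldots,N^2-1\), whose ends are
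defined below. Let \(u_i\) be the total length of the pauses on machine \(i\).
Write \(\bar a=a\bmod N\), and define the targets
\begin{equation}
U_a(i)=G\bigl(a+1+mN\lfloor a/N\rfloor+i\bar a\bigr).
\label{eq:target}
\end{equation}
They satisfy \(G\le U_a(i)\le G(m+1)N^2-Gm\) and \(U_{a+1}(i)\ge U_a(i)+G\). In
epoch \(a\), the active machine \(i\) follows the first applicable rule.

\begin{enumerate}
\item[R1.] If this is its first step in the epoch, append a pause of unblocked
      length that brings \(u_i\) into \([U_a(i),U_a(i)+4m]\).
\item[R2.] If no job is available to \(i\), stop the procedure.
\item[R3.] If some available job has an unblocked length, append a shortest such
      job.
\item[R4.] Otherwise, a \emph{fault} occurs. Take a longest available job \(J\).
      Append a pause of length \(\pi\in[1,6m]\) and then \(J\), where both \(\pi\)
      and \(\pi+e(J)\) are unblocked.
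\end{enumerate}

At position \(b\), each of the other machines has at most two joints beyond
\(b\). Since no pause is longer than \(L\), a joint that is not the end of a job
lies at or before \(b+L-1\). Therefore, a length of at least \(L\) can be blocked
only by the end of the last job of another machine. Such blocked lengths lie in
at most \(m-1\) open intervals of length \(2\).

The forbidden pause lengths thus have measure at most \(4(m-1)\) in R1 and
\(6(m-1)\) in R4, so the required pauses exist. All rules preserve separation
provided that the pauses of R1 have length at least \(1\). We verify this
inductively in \eqref{eq:pause}.

\begin{lemma}[Witness of a fault]
\label{lem:witness}
Suppose that a fault at position \(b_0\) places \(J\) on machine \(i\). Then
another machine currently ends with a job \(W\) such that \(b_0<C(W)<C(J)\) and
one of the following holds.
\begin{enumerate}
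\item \(e(W)\ge e(J)+2\) and \(|C(J)-C(W)|\le8m^2\).
\item \(J\) was not available to the machine of \(W\) in the step that placed
      \(W\), and \(|\sigma(J)-\sigma(W)|\le8m^2\).
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(v=e(J)\). Suppose that \(v\) was blocked in the step at position
\(b_{k-1}\), as is the case for \(k=1\). It was blocked by the end of a job
\(W_k\), placed in a step at a position \(b_k\le b_{k-1}-1\). Thus,
\begin{equation}
|C(W_k)-b_{k-1}-v|<1 .
\label{eq:link}
\end{equation}
If \(e(W_k)\ge v+2\), stop with the first alternative. Otherwise,
\begin{equation}
b_k\ge C(W_k)-e(W_k)-6m>b_{k-1}-(6m+3).
\label{eq:step}
\end{equation}
If \(J\) was not available in the step at \(b_k\), stop with the second
alternative. If it was available, then \(v\) was blocked in that step. Under R4,
this holds for all available jobs. Under R3, it holds because
\(e(W_k)=C(W_k)-b_k>v\) by \eqref{eq:link}, and \(W_k\) was a shortest unblocked
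available job. We may therefore continue with \(k+1\).

For \(k\le m\), inequalities \eqref{eq:link} and \eqref{eq:step} give
\[
C(W_k)>b_0-(m-1)(6m+3)+L-1>b_0 .
\]
Hence, at the fault, \(W_k\) is the last piece of a machine other than \(i\). The
jobs \(W_k\) are distinct, so we stop at some \(k\le m-1\). Put \(W=W_k\). Then
\(C(W)<b_0+v+1\le C(J)\). The two distance estimates follow from
\eqref{eq:link}, \eqref{eq:step}, the bound \(6m\) on the pauses of R4, and
\((m-1)(6m+3)+6m+1\le8m^2\).
\end{proof}

For each fault, fix such a \emph{witness} \(W\), and call the alternative that
holds its \emph{type}. The fault is \emph{fresh} if \(W\) was placed in the
current epoch. An epoch ends immediately after its first fresh fault.

The witness of any other fault of machine \(i\) was already the last piece of its
machine when the epoch began. There are at most \(m-1\) such jobs. Each is a
witness for \(i\) at most once, because \(b_0<C(W)<C(J)\). Thus, machine \(i\)
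has at most \(m\) faults per epoch. From its first step in epoch \(a\) until the
end of that epoch, we have
\begin{equation}
U_a(i)\le u_i\le U_a(i)+4m+6m^2\le U_a(i)+8m^2 .
\label{eq:pause}
\end{equation}
In particular, its next pause under R1 has length at least \(G-8m^2\ge1\), as
required.

\subsection{Bounding the number of faults}

\begin{lemma}
\label{lem:epochs}
The procedure stops by R2 before \(N^2\) epochs are completed.
\end{lemma}

\begin{proof}
Each epoch is finite. Suppose that all \(N^2\) epochs are completed, and fix an
admissible assignment that agrees with all placed jobs.

At the first fault of machine \(i\), all lengths available to it lie in at most
\(m-1\) open intervals of length \(2\). Since availability only shrinks, the job
placed at any fault of \(i\) has its length in one of these intervals. Colour
each fresh fault by its machine \(i\), the machine \(k\) of its witness, its
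type, and one such interval containing \(e(J)\). There are fewer than
\(2m^3=N/2\) colours, so some colour occurs in at least \(2N\) epochs.

Consider two faults of this colour in epochs \(a<a'\), with jobs \(J,J'\) on
machine \(i\) and witnesses \(W,W'\) on machine \(k\). Define job sets \(X\) on
machine \(i\) and \(Y\) on machine \(k\) as follows.
\begin{itemize}
\item For type 1, \(X\) consists of the jobs after \(J\) up to and including
      \(J'\), and \(Y\) of the jobs after \(W\) up to and including \(W'\).
\item For type 2, \(X\) consists of the jobs from \(J\) up to but excluding
      \(J'\), and \(Y\) of the jobs from \(W\) up to but excluding \(W'\).
\end{itemize}
Let \(u(J)\) be the total pause length preceding \(J\) on its machine. The
quantity \(e(X)+u(J')-u(J)\) equals \(C(J')-C(J)\) for type 1 and
\(\sigma(J')-\sigma(J)\) for type 2. By Lemma~\ref{lem:witness}, it differs from
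\(e(Y)+u(W')-u(W)\) by at most \(16m^2\). Since \(J\) and \(W\) were both placed
in epoch \(a\), \eqref{eq:target} and \eqref{eq:pause} give
\[
|u(J)-u(W)-G(i-k)\bar a|\le8m^2 .
\]
The same holds in epoch \(a'\). Consequently,
\begin{equation}
\bigl|e(Y)-e(X)-G(i-k)(\bar a'-\bar a)\bigr|\le32m^2=G .
\label{eq:exchange}
\end{equation}
In particular, \(|e(Y)-e(X)|\le K\).

We can also choose the sign of this difference, because the sequence of residues
has no long monotone subsequence, as in the extremal example for the theorem of
\citet{erdos1935}. Among our \(2N\) epochs, two have the same value
\(\lfloor a/N\rfloor\), which gives a pair with \(\bar a<\bar a'\). There is also
a pair with \(\bar a>\bar a'\). Otherwise, \(\lfloor a/N\rfloor+\bar a\) would be
strictly increasing along these epochs, although it has only \(2N-1\) possible
values.

By \eqref{eq:exchange}, we may thus select the pair so that \(e(Y)\ge e(X)\) if
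\(\ell_i\le\ell_k\), and \(e(Y)\le e(X)\) otherwise. By
Lemma~\ref{lem:transfer}, exchanging \(X\) and \(Y\) gives an admissible
assignment.

For type 1, the new assignment agrees with all jobs placed before \(J\) and gives
\(W'\) to machine \(i\). Hence \(W'\) was available at the earlier fault. The
common colour implies \(e(W')\ge e(J')+2>e(J)\), contrary to the choice of \(J\)
in R4. For type 2, the new assignment agrees with all jobs placed before \(W\)
and gives \(J\) to machine \(k\). This contradicts the definition of type 2.
\end{proof}

\subsection{Completion of the schedule}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
Let the procedure stop at position \(x_0\) with active machine \(i\), and fix an
admissible assignment that agrees with the placed jobs. By \eqref{eq:pause},
every machine \(k\) satisfies
\begin{equation}
k-1+u_k\le m+G(m+1)N^2\le L-17m .
\label{eq:totalpause}
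\end{equation}
No unplaced job is assigned to \(i\), so \(\ell_i\le x_0\). If a machine \(k\)
were assigned two unplaced jobs \(J\) and \(J'\), then
\[
\ell_k\ge x_0-L+e(J)+e(J')\ge\ell_i+e(J).
\]
By Lemma~\ref{lem:transfer}, \(J\) would be available to \(i\), a contradiction.
Thus, each machine has at most one unplaced large job.

Append these jobs one at a time, each after a pause of length in \([1,17m]\). At
most \(4(m-1)\) joints ever lie beyond \(x_0\). The forbidden pause lengths
therefore have measure less than \(16m\), and separation can be preserved. By
\eqref{eq:totalpause}, each machine is now idle for at most \(L\) time units
before its end, and this end is at most \(C^0+mK+L\).

It remains to insert the small jobs. Let \(x_1<\cdots<x_q\) be the joints beyond
\(x_0\), where \(q\le4(m-1)\), and put \(x_{q+1}=C^0+4mL>x_q\). Treat the
intervals \([x_g,x_{g+1}]\) in turn. Suppose that \(r\) machines have their ends
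from the large-job schedule at or before \(x_g\). Start them at
\(x_g+1,\ldots,x_g+r\), and deal the remaining small jobs to them cyclically in
non-decreasing order of length. Stop when the next job would end after
\(x_{g+1}-1\).

If the lengths dealt are \(y_1\le y_2\le\cdots\), the new joints belong to the
sequence given by \(z_j=x_g+j\) for \(j\le r\) and \(z_{j+r}=z_j+y_j\). Since
\(y_1\ge m\ge r\), we have \(z_{r+1}-z_r\ge1\). Moreover,
\[
z_{j+r+1}-z_{j+r}=z_{j+1}-z_j+y_{j+1}-y_j\ge z_{j+1}-z_j .
\]
All new joints lie in \([x_g+1,x_{g+1}-1]\), so the schedule remains separated.

If jobs are left after an interval, the machine next in turn is the earliest of
the \(r\) machines and becomes free after \(x_{g+1}-1-L\). Each of them is then
idle for at most \(L+m+1\) time units in the interval. If jobs were left after
the last interval, every machine would be idle in \([0,x_{q+1}]\) for at most
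\[
L+(4m-3)(L+m+1)<4mL
\]
time units. Every load would exceed \(C^0\), contradicting \(E\le mC^0\). Hence
all jobs are completed by time \(C^0+4mL\). In the original time unit, the
additive term is \(4mL\cdot2s=2^{13}m^{10}s\).
\end{proof}

The proof uses the server times only through the distance between joints. It
therefore also covers job-dependent loading times \(s_j\) and unloading times
\(t_j\). With \(w=\max_js_j+\max_jt_j\) as the time unit, it gives
\(C^*\le C^0+2^{12}m^{10}w\) whenever \(s_j+p_j+t_j\ge mw\) for all \(j\). This
includes the loading-only model, in which \(t_j=0\).

\section{Conclusion}
\label{sec:conclusion}

We determined the lower bound on the processing times under which the cost of a
common loading--unloading server is bounded in terms of \(m\) and \(s\) alone. It
is exactly \(2(m-1)s\), the value at which the server has just enough capacity to
keep all machines busy. For two machines and \(p_j\ge2s\), we obtained the tight
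bound \(C^*\le\max\{C^0,(E+5s-1)/2\}\) by a polynomial conversion of classical
schedules.

We did not optimise the exponent in Theorem~\ref{thm:many}. An instance with
\(m\) equal jobs shows that the cost can be at least \((m-1)s\), and we do not
know whether \(O(ms)\) always suffices above the threshold. The construction for
general \(m\) must decide which jobs are available, so it is not a polynomial
conversion, and finding one is a further question. Finally,
Corollary~\ref{cor:algorithm} leaves an absolute error of \((3s-1)/2\). It does
not settle the question of \citet{hasani2026a} whether the two-machine problem
has an exact pseudo-polynomial algorithm for fixed \(s\).

\appendix

\section{Proof of the ordering lemma}
\label{app:ordering}

\subsection{Ramps and alternating sums}

A set of modules is a \emph{ramp} of height \(\rho\) if the transitions of
Lemma~\ref{lem:moves}(1), using each module once, lead from level \(0\) to level
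\(\rho\). The empty set is a ramp of height \(0\). The transitions are
reversible, so a ramp also leads from \(\rho\) to \(0\). If all modules are
partitioned into two ramps of heights \(\rho\) and \(\rho'\), we can climb the
higher one, wait, and descend the other. Together with an empty tail, this has
total cost
\begin{equation}
4s+|\rho-\rho'|.
\label{eq:ramps}
\end{equation}

We have \(\varphi(\gamma)\le3s-1\) always, and \(\varphi(\gamma)\le2s\) unless
\(2s<\gamma<3s\). Therefore,
\begin{equation}
\min\bigl\{\varphi(\gamma)+\varphi(\gamma'),\;4s+|\gamma-\gamma'|\bigr\}\le5s-1 .
\label{eq:choice}
\end{equation}

For a set \(Q\) of modules with heights \(h_1\ge h_2\ge\cdots\), let
\(\alpha(Q)=h_1-h_2+h_3-\cdots\). This is the measure of the set of all
\(y\ge0\) that are exceeded by an odd number of heights. Hence
\(0\le\alpha(Q)\le h_1\), and adding a height \(h\) changes \(\alpha\) by at most
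\(h\).

A set \(Q\) of mirrors, taken in non-decreasing order, is a ramp of height
\(\alpha(Q)\). The same is true for a set of shifts, taken in non-increasing
order and used alternately upward and downward.

Call \(Q\) \emph{regular} if it consists only of shifts, or only of an even
number of mirrors. A regular set has a tail of cost \(\varphi(\alpha(Q))\). For
the empty set, this is clear. For shifts, climb the ramp formed by all but the
highest one, and finish with the highest. For mirrors, climb the ramp formed by
all but the lowest one, which reaches level \(\alpha(Q)+h_{\min}\), and finish
with the lowest.

The \emph{span} of a nonempty regular set is \(h_{\max}\) for shifts and
\(h_{\max}-h_{\min}\) for mirrors.

\begin{lemma}
\label{lem:span}
If the modules are partitioned into a ramp \(P\) of height \(\rho\) and a
nonempty regular set \(Q\) of span \(g\ge\rho\), they can be arranged into two
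tails of total cost at most \(5s-1\).
\end{lemma}

\begin{proof}
Let \(Q'\) be \(Q\) without its highest shift, or without its highest and lowest
mirrors. Then \(Q'\) is regular and \(\alpha(Q)=g-\alpha(Q')\). Put
\(\gamma=g-\rho\) and \(\gamma'=\alpha(Q')\).

Climb \(P\). For shifts, finish with the highest one. For mirrors, use the
highest one to reach level \(h_{\max}-\rho\ge h_{\min}\), and finish with the
lowest. This tail costs \(\varphi(\gamma)\), and \(Q'\) has a tail of cost
\(\varphi(\gamma')\). Alternatively, \eqref{eq:ramps} applied to \(P\) and \(Q\)
gives the cost \(4s+|\gamma-\gamma'|\). Now use \eqref{eq:choice}.
\end{proof}

\subsection{The case analysis}

If the number of mirrors is even, the mirrors and the shifts form two regular
sets. Let \(\gamma\) and \(\gamma'\) be their alternating sums. Both costs in
\eqref{eq:choice} are then attainable, and we are done.

Suppose that there are \(2k+1\) mirrors. We build a ramp \(P\), whose current
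height is denoted by \(\rho\). Begin with the median mirror, and apply the
following extensions as long as possible.
\begin{itemize}
\item Append, downward, an unused shift of height at most \(\rho\).
\item If the highest and lowest unused mirrors satisfy
      \(h_{\max}-h_{\min}\le\rho\), append them in this order. Since
      \(h_{\max}\) is at least the median height, which is at least \(\rho\),
      they lead through level \(h_{\max}-\rho\) to level
      \(\rho-(h_{\max}-h_{\min})\).
\end{itemize}
At the end, let \(M\) be the set of unused mirrors and \(S\) the set of unused
shifts. The set \(M\) has even size.

\paragraph{Case 1: \(S=M=\varnothing\).}
By \eqref{eq:ramps}, the cost \(4s+\rho\) is attainable. This number is the total
imbalance of the \(k+1\) lowest mirrors minus the total imbalance of all other
modules. In the sum \(\sum_i\pm\delta_i=D\), at least \(k+1\) mirrors have the
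same sign. Hence \(4s+\rho\le D\).

\paragraph{Case 2: \(S=\varnothing\) and \(M\ne\varnothing\).}
The span of \(M\) exceeds \(\rho\), so Lemma~\ref{lem:span} applies.

\paragraph{Case 3: \(S\ne\varnothing\).}
Let \(g>\rho\) be the height of a highest shift in \(S\), and let \(H\) be the
total height of the other shifts in \(S\).

The ramp \(P\) acts like a mirror of height \(\rho\). Indeed, if it is entered at
a level \(d\le\rho\), the level after the median mirror and after each extension
is lowered by \(d\) and stays non-negative, so every transition remains valid. By
inserting \(P\) into the sorted order of \(M\), we obtain a ramp \(P\cup M\) of
height \(\beta\le\alpha(M)+\rho\).

If \(\beta\le H+g\), append the other shifts downward, one at a time, until the
level is at most \(g\). The unused shifts include the highest one, so
Lemma~\ref{lem:span} applies.

Otherwise, put \(\gamma=g-\rho\) and \(\gamma'=\alpha(M)-H\). Appending all
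shifts of \(S\) downward gives a ramp of all modules, with height
\[
0<\beta-H-g\le\gamma'-\gamma .
\]
Hence \(\gamma'>\gamma>0\), the set \(M\) is nonempty, and a cost of at most
\(4s+\gamma'-\gamma\) is attainable. On the other hand, climbing \(P\) and
finishing with the highest shift gives a tail of cost \(\varphi(\gamma)\). For a
second tail, climb all of \(M\) except its lowest mirror, descend by the other
shifts to level \(\gamma'+h_{\min}\), and finish with that mirror. This costs
\(\varphi(\gamma')\), and \eqref{eq:choice} applies.

All these constructions need only sorting and a polynomial number of additions
and comparisons. This proves Lemma~\ref{lem:ordering}.

\end{document}
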